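# Return to Equilibrium of Generic Spin Lattices at Large Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum spin lattices with generic, time-independent interactions return to equilibrium in the limit of large local dimension $d$. In our model each site carries any bounded field. Each bond carries an independent term with Haar eigenvectors and any bounded spectrum, plus a GUE term of arbitrarily small fixed strength. We prove a Mixing Theorem at $d=\infty$, for every infinite connected lattice of bounded degree and every Gibbs state of nonzero temperature. As $t\to\infty$, each observable converges weakly to its conditional expectation at spatial infinity, which in a pure phase is its thermal value. No time average, weak coupling or translation invariance is needed. For chains the phase is always pure, and the length and $d$ may grow at any relative rate before $t$ does. At infinite temperature we also bound time averages at large finite $d$, uniformly over all large lattices.

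## I. THE ELUSIVE RETURN TO EQUILIBRIUM

The density of states of a spin system determines its partition function, and Movassagh and Edelman [1] proposed a way to approximate it when the interactions are generic. The partition function is relevant because a disturbed system is expected to return to equilibrium [2]. This expectation has been hard to confirm for two reasons: 1. It concerns times that no expansion in the interaction controls. 2. Conserved quantities can make it false, and all of them must be excluded, including those for which there is no formula.

We place a $d$-dimensional spin at each site $i$ of a lattice $\mathbb L$ with bonds $e$. The Hamiltonian is

$$H=\sum_i h_i+\sum_e\left(k_e+\sigma s_e\right),\qquad k_e=Q_e^{-1}\Lambda_eQ_e,\qquad\sigma>0. \tag{1}$$

The fields $h_i$ and the spectra $\Lambda_e$ are deterministic Hermitian matrices. The $Q_e$ are Haar unitaries on the spins of $e$, and the $s_e$ are GUE matrices on those spins with $\mathbb E\operatorname{tr}s_e^2=1$, where $\operatorname{tr}$ is the normalized trace. All the random matrices are independent. Apart from the fields, this is the complex ensemble of [1] with a Gaussian component in each local term. Pure GUE bonds are the case $\Lambda_e=0$.

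The picture behind [1] is that two generic terms randomize each other's eigenvectors through the site they share. There it was used to predict the eigenvalues of $H$. Here a shared site is what forces the dynamics of $H$ to forget.

## II. THE METHOD OF ONE BOND AT A TIME

### A. Overview

Let $x$ be whatever survives of an observable at late times, that is, a weak limit point of its evolution. The argument has four steps.

- *Escape.* Each bond has a bounded operator that increases in time. Its total increase is a positive operator $K_e$.
- *Commutation.* The survivor $x$ commutes with $K_e$. It is therefore represented by an operator $X_e$ built from a clock and the outside of $e$.
- *Overlap.* Two bonds that share a site give the same $X_e$.
- *Mixing.* On a connected lattice, $x$ then lies outside every bond.

### B. Inputs and Outputs

The lattice is connected through its bonds. Each bond has at most $\Delta$ sites, and each site lies in between $1$ and $\Delta$ bonds. Each site may also carry a deterministic test matrix $o_i$. We rescale time and temperature so that $\sigma=1$, and assume $\|h_i\|,\|o_i\|,\|\Lambda_e\|\le\kappa$ for some $\kappa$, however large. A *local observable* is a polynomial in finitely many of $h_i,o_i,o_i^*,k_e,s_e$.

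Except in Section VI, we assume that the moments of each $\Lambda_e$, and the joint $*$-moments of each pair $(h_i,o_i)$, converge as $d\to\infty$.

The main output is the Mixing Theorem for the system at $d=\infty$ (Section IV D). The Chain Theorem (Section V) and the Uniformity Theorem (Section VI) carry it back to finite matrices. We obtain no rate of decay, and we do not prove exact mixing at fixed $d$.

### C. More Than Mean Field?

The classical proofs of return to equilibrium concern quasi-free systems and their local perturbations [2–5]. For general lattice Hamiltonians, ergodicity is known along almost every space-time ray [6], which leaves the time axis open. There are also finite-volume results about long-time averages [7].

The large-$d$ limit of Eq. 1 was identified by Morampudi and Laumann [8] and by Charlesworth and Collins [9]. Relaxation has been computed for two free terms [10] and proved for Wigner matrices [11]. The closest work is that of Pollock et al. [12], who solve the dynamics of $\pm1$ terms that all overlap one another and treat the extended chain numerically. The solved cases have no spatial extent. We allow infinitely many terms, most pairs of which commute.

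Several of our tools are borrowed. The increasing operator is Voiculescu's dual operator [13], used in the positive commutator argument of Putnam and Kato [14]. Dual operators were applied to the regularity of spectral measures in [15]. The entropy argument in Section V is Araki's [16].

## III. SPIN LATTICES IN TERMS OF PROBABILITY THEORY

### A. Classical and Free

Call each pair $(h_i,o_i)$, each $k_e$ and each $s_e$ a *letter*. A letter has a support and contributes one term to $H$.

By [9, Theorem 4], the expected traces of local observables converge as $d\to\infty$ to those of an $\varepsilon$-free family. In it, letters with disjoint supports are classically independent and overlapping letters are free. The site letters are covered because conjugating them by independent Haar unitaries does not change the law of any trace. By concentration of measure the traces also converge in probability.

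The limiting letters generate a reduced graph product $C^*$-algebra $\mathfrak A$ with trace $\tau$ [17]. A set $W$ of letters generates a subalgebra $\mathfrak A_W$ with a $\tau$-preserving conditional expectation $E_W$, and

$$E_WE_{W'}=E_{W\cap W'},\qquad E_\emptyset=\tau. \tag{2}$$

For a bond $e$, the *outside* $O=O(e)$ is the set of letters whose support misses $e$. The *rest* $R=R(e)$ is the set of all letters except $s_e$. The semicircular element $s_e$ is classically independent of $\mathfrak A_O$, and free from $\mathfrak A_R$ with amalgamation over $\mathfrak A_O$ [17]. Equivalently, it is an $\mathfrak A_R$-valued semicircular element with covariance $E_O$ [18].

### B. Dynamics

We use the Lieb–Robinson bound [19] in the following form. For bounded times, the evolution of a local observable is approximated in norm by its evolution under the terms in a large ball around it. The error depends only on the terms that meet the ball, through $\Delta$ and their norms. The proof needs only that operators with disjoint supports commute, so it applies in $\mathfrak A$ and uniformly in $d$.

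Let $H_n$ be the sum of the terms in $\mathbb L_n$, for finite sets $\mathbb L_n\uparrow\mathbb L$. Then $\alpha_t(a)=\lim e^{itH_n}ae^{-itH_n}$ exists on $\mathfrak A$.

From now on $W$ omits only finitely many letters, and $B_W$ is the sum of the omitted terms. Let $\alpha^W$ be the dynamics with those terms removed. It commutes with $E_{W'}$ whenever $W'\supset W$. The unitaries $c_t^W=\lim e^{itH_n}e^{-it(H_n-B_W)}$ satisfy

$$\alpha_t(a)=c^W_t\alpha^W_t(a)c_t^{W*},\qquad \frac{d}{dt}c_t^W=ic^W_t\alpha_t^W(B_W). \tag{3}$$

### C. Equilibrium

Fix $0\le\beta<\infty$. Let $\varphi$ be an $(\alpha,\beta)$-KMS state, with $\varphi=\tau$ if $\beta=0$. Let $(\mathcal H,\Omega)$ be its GNS representation, $\mathcal M=\mathfrak A''$ and $\mathcal M_W=\mathfrak A_W''$. Let $J$ be the modular conjugation, and let $U_t=e^{itL}$ be defined by $U_ta\Omega=\alpha_t(a)\Omega$.

We recall Araki's perturbation theory [20, 21]. The vector $\Omega_W=e^{-\beta(L-B_W)/2}\Omega$ is cyclic and separating, has the same modular conjugation, and is KMS for $\alpha^W$. Successive perturbations add. The group $U_t^Wa\Omega_W=\alpha^W_t(a)\Omega_W$ satisfies $U_t=c^W_t\,Jc^W_tJ\,U^W_t$. Moreover

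$$\langle\Omega,\Omega_W\rangle\ge e^{-\beta\|B_W\|/2}\|\Omega\|^2,\qquad\|\Omega_W\|\le e^{\beta\|B_W\|/2}\|\Omega\|, \tag{4}$$

and the relative entropy of the two normalized states, in either order, is at most $2\beta\|B_W\|$.

**Definition.** The state $\varphi$ is a **Gibbs state** if $\langle\Omega_W,a\Omega_W\rangle=\langle\Omega_W,E_W(a)\Omega_W\rangle$ for all $W$ and all $a\in\mathfrak A$.

Comment: Every weak$^*$ limit point of the finite-volume states $\tau(e^{-\beta H_n}\,\cdot\,)/\tau(e^{-\beta H_n})$ is a Gibbs state (Appendix).

Fix a Gibbs state. Let $P_W$ project onto $\overline{\mathfrak A_W\Omega_W}$, and put $P_W(t)=c_t^WP_Wc_t^{W*}$. By definition $P_WaP_W=E_W(a)P_W$, so $E_W$ extends to a normal conditional expectation of $\mathcal M$ onto $\mathcal M_W$. The following facts are then standard [22].

- $P_W$ commutes with $J$ and $U_t^W$.
- An element of $\mathcal M$ commutes with $P_W$ exactly when it lies in $\mathcal M_W$.
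- On $P_W\mathcal H$, the commutant of $J\mathcal M_WJ$ is $\mathcal M_W$.

**Lemma 1.** $P_W(t)P_{W'}(t)=P_{W\cap W'}(t)$.

*Proof.* Let $W''=W\cap W'$. The vector $\Omega_{W''}$ is a perturbation of $\Omega_W$ by an element of $\mathfrak A_W$, so it lies in $P_W\mathcal H$. Hence $P_Wa\Omega_{W''}=E_W(a)\Omega_{W''}$, and likewise for $W'$. Eq. 2 gives the case $t=0$. For other $t$, note that $c_t^{W*}c_t^{W''}\in\mathfrak A_W$ commutes with $P_W$, and likewise for $W'$. All three projections are therefore conjugated by the same unitary $c_t^{W''}$. ∎

The *algebra at infinity* is

$$\mathcal Z=\bigcap_W\mathcal M_W=\bigcap_e\mathcal M_{O(e)}.$$

It commutes with every local observable, so it is central. It is fixed pointwise by $\alpha$: for $\beta>0$ the KMS condition fixes the center, and for $\beta=0$ Eq. 2 gives $\mathcal Z=\mathbb C$. Let $E_\infty$ be the $\varphi$-preserving conditional expectation onto $\mathcal Z$. We call $\varphi$ a *pure phase* if $\mathcal Z=\mathbb C$.

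## IV. THEORY OF MIXING

### A. The Escape and the Commutation Lemmas

Fix a bond $e$, and write $s=s_e$, $P=P_O$ and $c_t=c_t^O$. The unitary group

$$V_t=c_tU_t^O=Jc_t^*J\,U_t=e^{it(L+JB_OJ)} \tag{5}$$

satisfies

$$V_taV_t^*=\alpha_t(a),\qquad V_tPV_t^*=P(t),\qquad V_tJaJV_t^*=J\alpha_t^O(a)J.$$

**Lemma (Escape).** *There is a self-adjoint contraction $Y$ on $\mathcal H$ that commutes with $\mathfrak A_R$ and satisfies $i[s,Y]=P$. The operators $Y(t)=V_tYV_t^*$ have strong limits $Y_\pm$ as $t\to\pm\infty$, and*

$$K_e:=\int_{-\infty}^\infty P(t)\,dt=Y_+-Y_-\le2. \tag{6}$$

*In addition, $P(t)\to0$ strongly as $|t|\to\infty$.*

*Proof.* The functional defined by $\Omega_O$ is $E_O$-invariant. The Fock model of an operator-valued semicircular element [18] therefore identifies $\mathcal H$ with the closed span of the tensors

$$y_0\otimes\cdots\otimes y_k\Omega_O,\qquad y_j\in\mathfrak A_R,\quad k\ge0.$$

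Tensors of different lengths are orthogonal. For equal lengths the inner product is

$$\big\langle\Omega_O,\;E_O\big(y_k^*\cdots E_O(y_1^*E_O(y_0^*y_0')y_1')\cdots y_k'\big)\Omega_O\big\rangle .$$

The algebra $\mathfrak A_R$ acts on the first factor, and $s=\ell+\ell^*$, where $\ell$ prepends a factor $1$. The adjoint $\ell^*$ replaces $y_0\otimes y_1$ by $E_O(y_0)y_1$, and vanishes when $k=0$.

Let $r$ be the isometry that appends a factor $1$. It commutes with $\mathfrak A_R$ and with $\ell$. It also commutes with $U_t^O$, which applies $\alpha_t^O$ to each factor. The commutator $[\ell^*,r]$ vanishes for $k\ge1$ and sends $y_0\Omega_O$ to $E_O(y_0)\Omega_O$. Thus $[s,r]=P$, and $Y=(r-r^*)/2i$ satisfies $i[s,Y]=P$.

Now $Y(t)=c_tYc_t^*$ and $\alpha_t^O(B_O)-s\in\mathfrak A_R$, so Eq. 3 gives $\frac d{dt}Y(t)=P(t)$. A bounded increasing family converges strongly, which proves Eq. 6. Finally, $\|P(t)\xi\|^2$ is integrable and Lipschitz in $t$, so it tends to zero. ∎

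**Lemma (Commutation).** *Let $a\in\mathcal M$, and let $x$ be a weak limit point of $\alpha_t(a)$ as $|t|\to\infty$. Then $x$ commutes with $K_e$.*

*Proof.* Let $\mathcal D$ be the set of vectors

$$\xi=JnJ\,V_{t'}\Omega=Jnc_{t'}^*J\Omega,\qquad n\in\mathfrak A_O,\quad t'\in\mathbb R.$$

Its closed span is invariant under $V_t$ and $J\mathfrak A_OJ$, and contains $\Omega$. It therefore contains $\Omega_O=J\Omega_O=e^{\beta(L+JB_OJ)/2}\Omega$. Hence it contains $P\mathcal H$, each $P(t)\mathcal H$, and the range of $K_e$.

For such a $\xi$ and any $y\in\mathfrak A$, we use that $P$ commutes with $J\mathfrak A_OJ$ and with $J$:

$$\|PyV_t^*\xi\|\le\|n\|\,\|Py\,Jc^*_{t'-t}J\Omega\|=\|n\|\,\|P(t'-t)Jy\Omega\|\longrightarrow0 .$$

If $b$ is a local observable, then $[Y,b]$ is a finite sum of terms $y'Py$ with $y,y'\in\mathfrak A$. Consequently

$$[Y(t),\alpha_t(b)]\xi=V_t[Y,b]V_t^*\xi\longrightarrow0 .$$

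Fix $\zeta\in J\mathcal MJ\Omega$ and put $\lambda_\pm(b)=\langle\zeta,[Y_\pm,b]\xi\rangle$. Since $Y(t)\to Y_\pm$ strongly,

$$\lambda_\pm(\alpha_t(b))\to0\quad\text{as }t\to\pm\infty. \tag{7}$$

Next we show that the direction of time in Eq. 7 does not matter. Complete $\mathcal M$ in the Hilbert norm $(\|b\Omega\|^2+\|b^*\Omega\|^2)^{1/2}$. Local observables are dense in this space, and $\alpha$ acts on it unitarily. Since $\xi,\zeta\in J\mathcal MJ\Omega$, the functional $\lambda_\pm$ is bounded, so it is the inner product with a vector $v_\pm$.

By Eq. 7 and density, $\langle v_\pm,\alpha_tv_\pm\rangle\to0$ in one direction of time. Complex conjugation gives the other direction. Testing against the orbit of $v_\pm$ and its orthogonal complement, we find that $\alpha_tv_\pm\to0$ weakly in both directions. Hence $\lambda_+(x)=\lambda_-(x)=0$.

Subtracting, $[K_e,x]$ vanishes on $\mathcal D$, and so on the range of $K_e$. The same holds for $x^*$. Thus $[K_e,x]$ equals its compression to $\ker K_e$, which is zero. ∎

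### B. The Resolvent at Real Energies

On an infinite lattice $H$ is not an element of $\mathcal M$, so we supply it by adding a clock. Let

$$\mathfrak H=L^2(\mathbb R,dt;\mathcal H),\qquad\mathcal Q=B(L^2(\mathbb R))\,\bar\otimes\,\mathcal M,\qquad(\pi(a)\xi)(t)=\alpha_t(a)\xi(t),\qquad\mathbf H=-i\frac d{dt}.$$

Let $C_W$ and $\Pi_W$ be multiplication by $c_t^W$ and $P_W(t)$, and let $\mathfrak H_W$ be the range of $\Pi_W$. Conjugating $\mathrm{id}\otimes E_W$ by $C_W$ gives a conditional expectation $\mathbf E_W$ on $\mathcal Q$. Its range $\mathcal Q_W$ commutes with $\Pi_W$, and

$$\Pi_WX\Pi_W=\mathbf E_W(X)\Pi_W .$$

The space $\mathfrak H_W$ is *separating*: an element of $\mathcal Q$ that vanishes on it is zero. This holds because $\Omega_W$ is cyclic for $J\mathcal MJ$.

Let $\mathcal C\subset\mathcal Q$ be the crossed product, generated by $\pi(\mathcal M)$ and the unitaries $e^{it\mathbf H}$. By Eq. 3,

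$$\mathbf E_W\circ\pi=\pi\circ E_W,\qquad\mathbf H-\pi(B_W)=C_W\mathbf HC_W^*,\qquad e^{it\mathbf H}=\pi(c_t^W)\,C_We^{it\mathbf H}C_W^* .$$

The factor $C_We^{it\mathbf H}C_W^*$ lies in $\mathcal Q_W\cap\mathcal C$, so $\mathbf E_W$ preserves $\mathcal C$.

The algebra $\mathcal C$ has a faithful normal semifinite trace $\mathcal T$, with $\mathcal T(F(\mathbf H))=\int F(E)e^{\beta E}dE$ for $F\ge0$. For $\beta=0$ this is the dual trace. For $\beta>0$ it is Takesaki's theorem on the crossed product by a modular group [22].

We work with the $\mathcal T$-measurable operators, which form a topological $*$-algebra under convergence in measure [22, 23]. Call such an operator *compact* if it is a limit in measure of elements of $L^2(\mathcal T)$. The compact operators form an ideal, which contains $\varrho=(\mathbf H-i)^{-1}$. We need two elementary facts.

(a) If $X_\eta\to X$ strongly in $\mathcal C$ with bounded norms and $T$ is compact, then $X_\eta T\to XT$ in measure. For $T\in L^2$ the convergence is in $L^2$, and the general case follows by approximation.

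(b) Inversion is continuous on the invertible measurable operators. It suffices to check this at $1$. Suppose $S$ is invertible and $\|(S-1)p\|\le\delta<1$ for a projection $p$ with $\mathcal T(1-p)\le\delta$. Then $S^{-1}-1$ has norm at most $\delta/(1-\delta)$ on the range of $Sp$, whose complement has trace at most $\delta$.

For $\operatorname{Im}z>0$ define

$$g(z)=\mathbf E_R\big((\mathbf H-z)^{-1}\big),\qquad m(z)=\mathbf E_O(g(z)),\qquad\mathbf H'=\mathbf H-\pi(s).$$

Conjugation by $C_O^*$ turns $\pi(s)$, $\mathbf E_R$ and $\mathbf E_O$ into $1\otimes s$, $\mathrm{id}\otimes E_R$ and $\mathrm{id}\otimes E_O$. Hence $\pi(s)$ is semicircular over $\mathcal Q_R$ with covariance $\mathbf E_O$. Since $\mathbf H'$ is affiliated with $\mathcal Q_R$, the operator-valued Dyson equation [24] gives

$$g(z)=\big(\mathbf H'-z-m(z)\big)^{-1}. \tag{8}$$

The equation is usually stated for bounded $\mathbf H'$. Our case follows by truncating $\mathbf H'$ and taking strong limits, as all the resolvents are bounded by $1/\operatorname{Im}z$. With $w=\operatorname{Im}z+\operatorname{Im}m(z)$, Eq. 8 implies

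$$\operatorname{Im}g=g^*wg=gwg^*. \tag{9}$$

A subscript $\eta$ will denote the value at $z=i\eta$.

**Lemma 2.** *As $\eta\downarrow0$, the $m_\eta$ are contractions that converge $*$-strongly to an operator $m_0$. The $g_\eta$ converge in measure to a measurable operator $g_0$ with trivial kernel.*

*Proof.* Apply $\mathbf E_O$ to Eq. 9 and use the Schwarz inequality. This gives $m^*wm\le w$ and $mwm^*\le w$. Thus $w^{1/2}mw^{-1/2}$ and $w^{-1/2}mw^{1/2}$ are contractions, and the three lines theorem gives $\|m(z)\|\le1$.

A bounded analytic operator function on a separable Hilbert space has $*$-strong boundary values at almost every real $E$. Let $\theta_E$ be conjugation by the multiplication operator $e^{iEt}$. Then $m(z+E)=\theta_E(m(z))$, so the boundary value exists at $E=0$ too. Put

$$u=\operatorname{Im}m_0,\qquad D=\mathbf H'-m_0 .$$

We claim that $D$ and $D^*$ have trivial kernels. A vector in either kernel satisfies $\langle\psi,u\psi\rangle=0$, hence $u\psi=0$. So the two kernels coincide, and the projection $p$ onto them reduces $D$. For $\epsilon>0$ consider

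$$F(z)=(\mathbf H'-z-i\epsilon-m(z))^{-1}.$$

It is analytic, has nonnegative imaginary part, and has norm at most $1/\operatorname{Im}z$. Each $\langle\psi,F(z)\psi\rangle$ is therefore the Stieltjes transform of a measure of mass at most $\|\psi\|^2$. Hence $\int\operatorname{Im}F(E+i\eta)\,dE\le\pi$. Letting $\eta\downarrow0$, Fatou's lemma gives

$$\frac1\epsilon\int\theta_E(p)\,dE\le\int\theta_E\big(\operatorname{Im}(D-i\epsilon)^{-1}\big)\,dE\le\pi .$$

Since $\epsilon$ is arbitrary and $\theta_E(p)$ is strongly continuous in $E$, we get $p=0$.

Now write $g_\eta=\varrho S_\eta^{-1}$, where

$$S_\eta=1+\big(i-i\eta-\pi(s)-m_\eta\big)\varrho .$$

By (a), $S_\eta\to S_0=D\varrho$ in measure. By the claim, $S_0$ has trivial kernel and dense range. The projection $1_{[0,1/2]}(|S_0|)$ has finite trace, because its range meets that of $1_{\{|\mathbf H|>E\}}$ trivially when $E$ is large. By normality, $\mathcal T(1_{[0,\delta]}(|S_0|))\to0$ as $\delta\downarrow0$, so $S_0^{-1}$ is measurable. By (b), $g_\eta\to g_0=\varrho S_0^{-1}$, and both factors have trivial kernel. ∎

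### C. The Overlap Lemma

For compactly supported $\xi\in\mathfrak H$ put $\Gamma\xi=\int\xi(t)\,dt$. By Eq. 6, $\Gamma$ extends to a bounded operator $\Gamma_e$ on $\mathfrak H_{O(e)}$, with

$$(\Gamma_e^*\psi)(t)=P(t)\psi,\qquad\Gamma_e\Gamma_e^*=K_e .$$

For a second bond $f$, the projections $\Pi_{O(e)}$ and $\Pi_{O(f)}$ commute by Lemma 1. So $\Gamma$ also extends boundedly to $\mathfrak H_{O(e)}+\mathfrak H_{O(f)}$. For $\xi$ in this space, $\Gamma(e^{-iEt}\xi)$ is bounded and continuous in $E$. Plancherel's theorem gives, as $\eta\downarrow0$,

$$\langle\xi,\operatorname{Im}(\mathbf H-i\eta)^{-1}\xi\rangle=\frac1{2\pi}\int\frac{\eta\,\|\Gamma(e^{-iEt}\xi)\|^2}{E^2+\eta^2}\,dE\longrightarrow\frac12\|\Gamma\xi\|^2. \tag{10}$$

In particular, $u=\frac12\Gamma_e^*\Gamma_e$ on $\mathfrak H_{O(e)}$. Let $q_e\in\mathcal C\cap\mathcal Q_{O(e)}$ be the support projection of $u$. Then $\ker\Gamma_e=(1-q_e)\mathfrak H_{O(e)}$.

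**Lemma (Overlap).** *Suppose that $e$ and $f$ share a site. If $\xi\in\mathfrak H_{O(e)}+\mathfrak H_{O(f)}$ and $\Gamma\xi=0$, then $q_e\xi=0$. Moreover $q_e=q_f$.*

*Proof.* Because of the shared site, $s_e\notin O(f)$, so $\xi\in\mathfrak H_{R(e)}$. Eq. 10 then says that $\langle\xi,\operatorname{Im}g_\eta\,\xi\rangle\to0$. The $w_\eta$ are uniformly bounded for $\eta\le1$, so Eq. 9 gives

$$\|w_\eta g_\eta\xi\|\to0,\qquad\|w_\eta g_\eta^*\xi\|\to0 .$$

Let $Z\ge0$ be the element of $L^2(\mathcal T)$ with $\|X\xi\|=\|XZ\|_2$ for all $X\in\mathcal C$. Its support $p_\xi$ is the smallest projection of $\mathcal C$ that fixes $\xi$. Both $w_\eta g_\eta Z$ and $w_\eta g_\eta^*Z$ tend to zero in $L^2$, hence in measure. By Lemma 2 and (a), their limits are $ug_0Z$ and $ug_0^*Z$. Passing to supports,

$$q_eg_0\,p_\xi=q_eg_0^*\,p_\xi=0. \tag{11}$$

First apply Eq. 11 to every $\xi\in\ker\Gamma_e$. Since $\mathfrak H_{O(e)}$ is separating, the corresponding $p_\xi$ have supremum $1-q_e$. Hence $q_eg_0(1-q_e)=q_eg_0^*(1-q_e)=0$, so $q_e$ commutes with $g_0$.

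For a general $\xi$ as in the statement, Eq. 11 now reads $g_0q_ep_\xi=0$. Since $g_0$ has trivial kernel, $q_e\xi=0$.

Finally, taking all $\xi\in(1-q_f)\mathfrak H_{O(f)}$ gives $q_e(1-q_f)=0$. By symmetry, $q_e=q_f$. ∎

### D. The Mixing Theorem and a Summary

**Theorem (The Mixing Theorem).** *Let $\mathbb L$ be infinite, with the inputs of Section II B. Let $\varphi$ be a Gibbs state of the $d=\infty$ system at any $0\le\beta<\infty$. Then for every $a\in\mathcal M$,*

$$\alpha_t(a)\longrightarrow E_\infty(a)\qquad\text{weakly as }|t|\to\infty .$$

*In particular, if $\varphi$ is a pure phase, then $\omega(\alpha_t(a))\to\varphi(a)$ for every normal state $\omega$ on $\mathcal M$.*

*Proof.* Let $x$ be a weak limit point. It suffices to show that $x\in\mathcal Z$. Indeed $\varphi(z\alpha_t(a))=\varphi(za)$ for $z\in\mathcal Z$, so the only possible limit point is then $E_\infty(a)$.

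*Step 1: one bond.* Write the polar decomposition $\Gamma_e=K_e^{1/2}\Theta_e$, and put $X_e=\Theta_e^*x\Theta_e$ on $\mathfrak H_{O(e)}$. The operator $\Gamma_e$ intertwines the actions of $J\mathcal M_{O(e)}J$. Hence so does $\Theta_e$, and $X_e$ commutes with that algebra. By Section III C, $X_e$ is the restriction of a unique element of $\mathcal Q_{O(e)}$, which we also call $X_e$. The Commutation Lemma gives

$$\Gamma_eX_e=x\Gamma_e,\qquad X_e\Gamma_e^*=\Gamma_e^*x,\qquad q_eX_e=X_e. \tag{12}$$

*Step 2: two bonds.* Let $e$ and $f$ share a site, and let $\zeta\in\mathfrak H_{O(e)\cap O(f)}$. The vector $\xi=X_e\zeta-X_f\zeta$ satisfies $\Gamma\xi=x\Gamma\zeta-x\Gamma\zeta=0$. The Overlap Lemma gives $q_e\xi=0$. But $q_e=q_f$, so $q_e\xi=\xi$ by Eq. 12. Thus $\xi=0$, and $X_e=X_f$ because $\mathfrak H_{O(e)\cap O(f)}$ is separating.

The lattice is connected, so all the $X_e$ are one operator $X\in\mathcal Q$. It commutes with every $\Pi_{O(e)}$.

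*Step 3: distant bonds.* We show that $X$ commutes with all bounded functions of $t$. Choose bonds $e_j\to\infty$, and write $P_j(t)$, $c_t^j$, $\Omega_j$ for the objects attached to $O(e_j)$. Put $b=\sup_e\|B_{O(e)}\|<\infty$. By Eq. 3 the $P_j(t)$ are $2b$-Lipschitz in $t$. Along a subsequence, $P_j(t)$ therefore converges weakly for every $t$ to a Lipschitz function $\Phi(t)\ge0$. By Eq. 6, $\int\Phi(t)\,dt\le2$.

For local $y$, the operator $JyJ$ commutes with $P_j(t)$ once $j$ is large. So $\Phi(t)\in\mathcal M$. For fixed $W$, the Lieb–Robinson bound and Eq. 3 show that the distance from $c^j_t$ to $\mathfrak A_W$ tends to zero. With Lemma 1, this shows that $\Phi(t)$ commutes with $P_W$. Hence $\Phi(t)\in\mathcal Z$.

For a nonzero projection $p\in\mathcal Z$, the vector $p\Omega_j$ lies in the range of $P_j(0)$. Eq. 4, applied to the KMS vector $p\Omega$, gives

$$\langle p\Omega,P_j(0)p\Omega\rangle\ge\frac{|\langle p\Omega,p\Omega_j\rangle|^2}{\|p\Omega_j\|^2}\ge e^{-2\beta b}\|p\Omega\|^2 .$$

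Therefore $\Phi(0)\ge e^{-2\beta b}$.

For fixed $t'$, Eq. 5 gives

$$U_{t'}P_j(t-t')U_{t'}^*=Jc^j_{t'}J\;P_j(t)\;Jc_{t'}^{j*}J .$$

The operator $X$ commutes with multiplication by the right side. The left side tends weakly to $\Phi(t-t')$, since $\alpha$ fixes $\mathcal Z$. So $X$ commutes with all translates of $\Phi$. It also commutes with the central algebra $\mathcal Z$.

Write $\mathcal Z=L^\infty(\Sigma)$ for a standard probability space $\Sigma$. At almost every point of $\Sigma$, the function $\Phi$ is continuous in $t$, integrable and nonzero, so it has no period. Its rational translates and a countable generating family of $\mathcal Z$ thus separate the points of $\mathbb R\times\Sigma$, outside a null set. They therefore generate $L^\infty(\mathbb R\times\Sigma)$, which proves the assertion.

*Step 4: conclusion.* By Step 3 and Eq. 12, $x$ commutes with

$$\Gamma_e\,F\,\Gamma_e^*=\int F(t)P_{O(e)}(t)\,dt$$

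for every bounded function $F$. Letting $F$ approach a delta function, $x$ commutes with $P_{O(e)}$. So $x\in\mathcal M_{O(e)}$ for every $e$, that is, $x\in\mathcal Z$. ∎

We *summarize*. In a pure phase, any two observables satisfy

$$\boxed{\ \lim_{|t|\to\infty}\varphi\big(b\,\alpha_t(a)\big)=\varphi(b)\,\varphi(a).\ }$$

Comment: In a pure phase every conserved element of $\mathcal M$ is a scalar. There are no local integrals of motion at $d=\infty$, however strong or disordered the bounded fields $h_i$ are.

## V. A DETAILED EXAMPLE: THE CHAIN

Take $\mathbb L=\mathbb Z$ with nearest neighbor bonds. The $\Lambda_e$ may vanish, or have the limiting Wishart or $\pm1$ spectra used in [1]. Let $\mathbb L_n\uparrow\mathbb Z$ be intervals, and let $d_n\to\infty$ at any rate. Write $\langle\cdot\rangle_n$ for the Gibbs state of the finite random matrix in Eq. 1, and $a(t)$ for its Heisenberg evolution.

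**Theorem (The Chain Theorem).** *With the inputs of Section II B, the $d=\infty$ chain has a unique Gibbs state $\varphi$ at each $0\le\beta<\infty$, and it is a pure phase. For local observables $a,b$, with the first limit in probability,*

$$\langle b^*a(t)b\rangle_n\ \xrightarrow{\ n\to\infty\ }\ \varphi(b^*\alpha_t(a)b)\ \xrightarrow{\ |t|\to\infty\ }\ \varphi(b^*b)\,\varphi(a).$$

*Proof.* Put $C=4\beta(\kappa+3)$ and $\vartheta(x)=\min\{1,(C+1)/\log(1/x)\}$. This function is continuous and nondecreasing on $[0,1]$, with $\vartheta(0)=0$. Monotonicity of relative entropy under the measurement $\{y,1-y\}$ gives, for states $\rho,\rho'$,

$$S(\rho\|\rho')\le C\quad\Longrightarrow\quad\rho(y)\le\vartheta(\rho'(y))\quad\text{for }0\le y\le1. \tag{13}$$

*Purity.* Let $\varphi$ be any Gibbs state. For a finite interval $I$, let $\mathfrak A_I$, $H_I$ and $\varphi_I$ be its algebra, its Hamiltonian and its own Gibbs state. Let $W$ omit the letters of the two bonds that leave $I$. Let $W'$ consist of the letters whose support misses $I$. Since $\alpha^{W'}$ fixes $H_I$, we have $\Omega_W=e^{-\beta H_I/2}\Omega_{W'}$.

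For a nonzero projection $p\in\mathcal Z$ and $y\in\mathfrak A_I$, Eq. 2 gives

$$\langle p\Omega_W,y\,p\Omega_W\rangle=\tau(e^{-\beta H_I}y)\,\|p\Omega_{W'}\|^2 .$$

So cutting the two bonds turns $\varphi^p=\varphi(p\,\cdot)/\varphi(p)$ into a state that restricts to $\varphi_I$. The relative entropy cost is at most $C$. By Eq. 13,

$$\varphi_I(y)\le\vartheta(\varphi^p(y))\qquad\text{for }y\in\mathfrak A_I,\ 0\le y\le1. \tag{14}$$

Suppose $p\ne1$. Approximate $p$ strongly by such a $y$, with $I$ large. Then $\varphi^p(1-y)$ and $\varphi^{1-p}(y)$ are both arbitrarily small. By Eq. 14 so are $\varphi_I(1-y)$ and $\varphi_I(y)$, which is impossible. Hence $\mathcal Z=\mathbb C$, and the Mixing Theorem gives the second limit.

*Finite matrices.* Every subsequence has a further subsequence along which, almost surely, all traces of local observables converge and each $\|s_e\|$ is eventually at most $3$. Fix such a realization. Let $\omega$ be a limit point of $\langle\cdot\rangle_n$ on local observables. By the Lieb–Robinson bound, it suffices to prove $\omega=\varphi$.

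Let $a$ be a self-adjoint local observable supported in $I$, and let $0\le F\le1$ be continuous. Cut the same two bonds in the finite matrix and apply Eq. 13. Along the subsequence defining $\omega$,

$$\lim\langle F(a)\rangle_n\le\vartheta\big(\varphi_I(F(a))\big).$$

Choosing $F$ to vanish on the spectrum of $a$ in $\mathfrak A$ shows that $|\omega(a)|\le\|a\|$. So $\omega$ is a state on $\mathfrak A$, and it is $\alpha$-invariant by the Lieb–Robinson bound. Eq. 14 with $p=1$ and density now give

$$\omega(y)\le\vartheta(\vartheta(\varphi(y)))\qquad\text{for }y\in\mathfrak A,\ 0\le y\le1. \tag{15}$$

Put $\bar a_T=\frac1T\int_0^T\alpha_t(a)\,dt$. Mixing implies $\varphi((\bar a_T-\varphi(a))^2)\to0$. By Eq. 15, $\omega((\bar a_T-\varphi(a))^2)\to0$ as well. Since $\omega(\bar a_T)=\omega(a)$, we conclude that $\omega(a)=\varphi(a)$. The Gibbs state $\varphi$ was arbitrary, so it is unique. ∎

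## VI. BEYOND THE CHAIN: FIXED LARGE $d$

At infinite temperature we can keep $d$ fixed and let the lattice and the time grow without bound, at the price of a small error. Write $\|y\|_2^2=\operatorname{tr}y^*y$ and $\bar a_T=\frac1T\int_0^Ta(t)\,dt$.

**Theorem (The Uniformity Theorem).** *Given $\Delta,\kappa,k$ and $\epsilon>0$, there are $d_0,N_0,T_0$ with the following property. Take Eq. 1 with $\sigma=1$ and $d\ge d_0$, on any finite lattice with at least $N_0$ sites that obeys the connectivity, degree and norm conditions of Section II B. Let $a$ be a product of at most $k$ of the matrices $h_i,o_i,o_i^*,k_e,s_e$, all within distance $k$ of one site. Then*

$$\mathbb E\,\|\bar a_T-\operatorname{tr}a\|_2^2\le\epsilon\qquad\text{for all }T_0\le T\le\infty .$$

*Proof.* Otherwise there is a sequence of counterexamples in which $d$, $T$ and the number of sites all tend to infinity. Root each lattice at the given site. Pass to a subsequence along which the rooted lattices converge locally, the word $a$ is fixed, and all local moments converge. The limiting lattice is infinite and connected.

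Fix $\delta>0$. By the Mixing Theorem at $\beta=0$, there is a $T_1$ with $\|\bar a_{T_1}-\tau(a)\|_2<\delta$ in the limiting system. By Section III A and the Lieb–Robinson bound, the matrices eventually satisfy $\mathbb E\|\bar a_{T_1}-\tau(a)\|_2^2<\delta^2$. Here the event that a GUE term in a fixed ball has norm above $3$ contributes nothing in the limit, because its probability vanishes and $a$ has bounded moments.

Time averaging is a contraction for $\|\cdot\|_2$. Shifting the averaging interval by $t$ changes $\bar a_T$ by at most $2t\|a\|_2/T$. Hence

$$\|\bar a_T-\operatorname{tr}a\|_2\le\|\bar a_T-\tau(a)\|_2\le\|\bar a_{T_1}-\tau(a)\|_2+\frac{T_1}T\|a\|_2 .$$

For small $\delta$ this contradicts the choice of the sequence. ∎

Comment: The relaxation time $T_0$ depends on neither $d$ nor the size of the lattice. In these systems, any permanent memory of the local energy or spin is at most $\epsilon$ in the mean square sense above.

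## VII. CONJECTURES AND OPEN PROBLEMS

1. We conjecture that at $\beta=0$ the algebras $\mathfrak A$ and $\alpha_t(\mathfrak A)$ become free as $t\to\infty$. The spectrum of $a+\alpha_t(b)$ would then reach the isotropic end of the Slider of [1]. The Mixing Theorem gives the agreement of the first three moments.
2. The Gaussian component is used in the Escape Lemma and in Eq. 8. It would be good to treat Wishart or $\pm1$ terms at $\sigma=0$.
3. Our proof gives no rate. On a homogeneous chain one expects the energy autocorrelation to decay as $t^{-1/2}$.
4. Is the infinite GUE chain exactly mixing at some fixed $d$?

## APPENDIX: LIMITS OF FINITE-VOLUME STATES

Let $\beta>0$ and $Z_n=\tau(e^{-\beta H_n})$. Let $\varphi$ be the limit of $\tau(e^{-\beta H_n}\,\cdot\,)/Z_n$ along a subsequence. It is a KMS state because the dynamics converge [20]. On the strip $0\le\operatorname{Im}z\le\beta$ consider

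$$F_n(z)=Z_n^{-1}\,\tau\big(e^{-\beta H_n}\,a\,e^{iz(H_n-B_W)}e^{-izH_n}\big).$$

By Hölder's inequality, $F_n$ and $F_n'$ are bounded there uniformly in $n$. On the real axis, $F_n(t)\to\langle a^*\Omega,e^{it(L-B_W)}\Omega\rangle$. So $F_n$ converges on the closed strip to the analytic continuation of this function.

The operator $e^{-\beta(L-B_W)}$ is the relative modular operator of $\Omega_W$ and $\Omega$ [21]. The value of the continuation at $i\beta$ is therefore $\langle\Omega_W,a\Omega_W\rangle$, and

$$\langle\Omega_W,a\Omega_W\rangle=\lim Z_n^{-1}\,\tau\big(e^{-\beta(H_n-B_W)}a\big).$$

For large $n$ we have $H_n-B_W\in\mathfrak A_W$. The right side is thus unchanged when $a$ is replaced by $E_W(a)$, so $\varphi$ is a Gibbs state.
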